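# The price of implicit regularization and the lowest double descent curve of a random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model has more parameters $d$ than samples $n$, the minimum norm estimator shrinks the true model even though it uses no penalty. Dereziński, Liang and Mahoney showed that, under a determinantal surrogate design, this shrinkage is exactly ridge regularization and the mean squared error depends on the design only through its covariance $\Sigma$. We determine how far these conclusions can be improved by an arbitrary i.i.d. design with the same covariance. We prove a non-asymptotic lower bound on the variance of the estimator in terms of its shrinkage, and the surrogate expressions turn out to be its equality case. In the proportional regime, every shrinkage matrix of trace $n$ is realized by a Gaussian mixture at exactly the variance that the bound demands. The lowest double descent curve comes from a square root law rather than from ridge regularization. It lies below the surrogate variance by a factor of at most $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, where $\kappa$ is the condition number, and this factor is sharp. Finally, when the spectrum is spread out, the best i.i.d. design exceeds this curve by $\Theta(d^{-2/3})$. Our lower bounds require no moments beyond the second.

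## 1 Introduction

Models that interpolate noisy data can still be accurate, and their error typically peaks when the number of parameters is close to the sample size. Linear regression is the standard setting for studying this *double descent*. Let $X$ be an $n\times d$ matrix whose rows are drawn from a distribution $\mu$ with $\mathbb E_\mu[xx^\top]=\Sigma\succ0$, and let $\mathbf y$ be the vector of responses. We consider the under-determined regime $n<d$, where $X^\dagger \mathbf y$ is the minimum norm solution of $Xw=\mathbf y$.

Dereziński, Liang and Mahoney (2019), henceforth DLM, analyzed this estimator exactly after replacing the i.i.d. sample with a determinantal surrogate. Define $\lambda_n$ by $n=\operatorname{tr}(\Sigma(\Sigma+\lambda_nI)^{-1})$, and let $v_{\mu,y}=\mathbb E[y(x)\,x]$. Under the surrogate design, the mean of the estimator is the ridge solution $(\Sigma+\lambda_nI)^{-1}v_{\mu,y}$. Noise of variance $\sigma^2$ contributes $\sigma^2(1-\alpha_n)/\lambda_n$ to the mean squared error (MSE), where $\alpha_n=\det(\Sigma(\Sigma+\lambda_nI)^{-1})$.

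DLM also showed asymptotic agreement with i.i.d. designs built from independent sub-Gaussian entries. For Gaussian designs they conjectured the rate $O(1/d)$.

These results leave open what other designs can do. Can an i.i.d. design with the same covariance have a lower curve? Can it regularize differently, and at what cost? We answer both questions with matching lower bounds and constructions.

### 1.1 Main results: attainable shrinkage and the lowest curve

The first assumption below is needed only for statements about $\mathrm{MSE}[\hat w]=\mathbb E\|\hat w-w^*\|^2$.

**Assumption 1 (Homoscedastic noise).** We have $\mathbf y=Xw^*+\xi$, where $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi\xi^\top\mid X]=\sigma^2I$ with $\sigma>0$.

**Assumption 2 (General position).** Any $d$ independent draws from $\mu$ are almost surely linearly independent.

Let $\mathcal D(\Sigma)$ be the set of all $\mu$ that satisfy Assumption 2 and have $\mathbb E_\mu[xx^\top]=\Sigma$. For $X\sim\mu^n$, define the *shrinkage* and the *variance* as
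$$P_n=\mathbb E[X^\dagger X],\qquad V_n=\mathbb E\operatorname{tr}\big((XX^\top)^{-1}\big).$$
Note that $0\preceq P_n\preceq I$ and $\operatorname{tr}P_n=n$. Under Assumption 1,
$$\mathrm{MSE}[X^\dagger \mathbf y]=\sigma^2V_n+w^{*\top}(I-P_n)w^*.\tag{1}$$
Our first result shows that the two terms constrain each other.

**Theorem 1 (Shrinkage forces variance).** For every $\mu\in\mathcal D(\Sigma)$ and $1\le n<d$, either $V_n=\infty$, or $I-P_{n-1}$ is invertible and
$$V_n\ \ge\ \frac1n\operatorname{tr}\big(\Sigma^{-1}P_n(I-P_{n-1})^{-1}P_n\big).$$

**Definition 1.** The *price* of a symmetric matrix $0\preceq P\prec I$ is $\Phi(P)/n$, where
$$\Phi(P)=\operatorname{tr}\big(\Sigma^{-1}P^2(I-P)^{-1}\big).$$
The pair $(\Sigma,n)$ is *$c$-regular* if $cI\preceq\Sigma\preceq c^{-1}I$ and $c\le n/d\le1-c$.

Up to a shift by one sample, Theorem 1 says that every design pays at least the price of its shrinkage. The ridge shrinkage $P=\Sigma(\Sigma+\lambda_nI)^{-1}$ has price exactly $1/\lambda_n$. The surrogate expressions therefore meet the bound, apart from $\alpha_n$, which is exponentially small for regular pairs. Our second result shows that every other shrinkage is also available at its price.

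**Theorem 2 (Every shrinkage is attainable).** Fix $c,\epsilon>0$. Let $(\Sigma,n)$ be $c$-regular with $d\ge d_0(c,\epsilon)$.

(a) Let $0\preceq P\prec I$ and $|\operatorname{tr}P-n|\le1$. There is a mixture $\mu\in\mathcal D(\Sigma)$ of at most $K(c,\epsilon)$ centered Gaussians such that
$$\|P_n-P\|\le\epsilon,\qquad V_n\le\Phi(P)/n+\epsilon.$$
Moreover, for every response model with $\mathbb E[y(x)^2]\le1$, linear or not,
$$\big\|\mathbb E[X^\dagger \mathbf y]-P\,\Sigma^{-1}v_{\mu,y}\big\|\le\epsilon .$$

(b) Conversely, for every $\mu\in\mathcal D(\Sigma)$ there is $0\preceq P\prec I$ with $\operatorname{tr}P=n$ such that $\|P_n-P\|\le\epsilon$ and $V_n\ge\Phi(P)/n-\epsilon$.

The matrix $P$ need not commute with $\Sigma$. It may, for instance, shrink the directions of largest variance the most, which is the opposite of what ridge regression does.

We next minimize the price. Define $\tau_n>0$ by $\operatorname{tr}\big((I+\tau_n\Sigma)^{-1/2}\big)=d-n$, and let
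$$P_*=I-(I+\tau_n\Sigma)^{-1/2},\qquad \mathcal L(n)=\Phi(P_*)/n.$$
Ridge shrinkage has the same form with exponent $-1$ in place of $-1/2$.

**Theorem 3 (The lowest curve).** Let $\Sigma\succ0$ have condition number $\kappa$, and let $2\le n<d$.

(a) Every $\mu\in\mathcal D(\Sigma)$ satisfies $V_n\ge\frac{n-1}{n}\mathcal L(n-1)$.

(b) We have
$$\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}\cdot\frac1{\lambda_n}\ \le\ \mathcal L(n)\ \le\ \frac1{\lambda_n}.$$
The constant on the left is the best possible for every $\kappa$. The inequality on the right is strict unless $\kappa=1$.

(c) Fix $c$ and $\sigma$. As $d\to\infty$, uniformly over $c$-regular pairs and $\|w^*\|\le1$,
$$\inf_{\mu\in\mathcal D(\Sigma)}\mathrm{MSE}[X^\dagger \mathbf y]=\sigma^2\mathcal L(n)+o(1).$$

For example, when $\kappa=10^4$, changing the distribution while keeping its covariance can reduce the variance by a factor of 25 relative to the surrogate. Asymptotically it cannot do so by a factor of 26.

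Our last result identifies how closely a design can approach the curve in finite dimension. Call $\Sigma$ *$c$-spread* if every interval of length $d^{-1/3}$ contains at most $d^{2/3}/c$ of its eigenvalues. Linear and exponential decay between two fixed, distinct positive values both qualify for small enough $c$.

**Theorem 4 (The exact rate).** Fix $c>0$. There are $C_1,C_2>0$ such that, for all large $d$ and all $c$-regular $(\Sigma,n)$ with $c$-spread $\Sigma$,
$$C_1\,d^{-2/3}\ \le\ \inf_{\mu\in\mathcal D(\Sigma)}V_n-\mathcal L(n)\ \le\ C_2\,d^{-2/3}.$$
The upper bound holds without the spread condition.

Averaged over a uniformly random direction of $w^*$, the bias in (1) equals $(1-n/d)\|w^*\|^2$ for every design. So Theorem 4 also describes the smallest averaged MSE.

The exponent $2/3$ is an effect of anisotropy. For $\Sigma=I$, the Gaussian design has $V_n=n/(d-n-1)$, which is within $O(1/d)$ of $\mathcal L(n)=n/(d-n)$. For a spread spectrum, no distribution approaches the lowest curve at the rate that DLM conjectured for Gaussians and the surrogate curve.

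## 2 Related work

**Implicit ridge regularization.** Ridge-type expressions for interpolators were obtained by Hastie et al. (2022) and Cheng and Montanari (2024), under independence or concentration assumptions. Dereziński, Liang, Liao and Mahoney (2020) proved the ridge form of $P_n$ non-asymptotically for rows that satisfy the Hanson–Wright inequality. We use their leave-one-out representation of $P_n$, and the first step of Appendix B follows their argument.

**Distribution-free lower bounds.** The closest earlier result is due to Holzmüller (2021). Building on the bound of Mourtada (2022) for $n\ge d$, he showed that noise contributes at least $\sigma^2n/(d-n+1)$ to the prediction error of any design in general position. Muthukumar et al. (2020) and Ghosh and Belkin (2022) give related bounds.

For the MSE, Holzmüller's result gives $V_n\ge n/(\|\Sigma\|(d-n+1))$. This is asymptotically sharp for isotropic designs, but it can lose a factor close to $\kappa$ and does not involve the shrinkage. It follows from our Lemma 1 by taking $M$ to be a multiple of the identity. To our knowledge, the attainable shrinkages, the optimal anisotropic curve and its second-order term have not been determined before.

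**Heterogeneous designs.** Fixed point equations for a given Gaussian mixture are well known (Benaych-Georges and Couillet, 2016). Chen et al. (2021) construct distributions whose risk has prescribed peaks, and Huang et al. (2026) locate the peaks of Gaussian designs with a variance profile. These works study particular families, whereas we optimize over all distributions with a fixed covariance.

## 3 The defect of a random design

This section introduces the identity behind all four theorems.

**Preliminaries.** Let $x_1,x_2,\dots$ be i.i.d. draws from $\mu$. Let $R_k$ be the projection onto the orthogonal complement of $x_1,\dots,x_k$, so that $P_k=I-\mathbb E R_k$. For $k\le d$,
$$R_{k-1}-R_k=\frac{R_{k-1}x_kx_k^\top R_{k-1}}{\|R_{k-1}x_k\|^2}.\tag{2}$$
We abbreviate
$$x=x_n,\quad R=R_{n-1},\quad \bar R=\mathbb ER,\quad \Delta=\|Rx\|^2,\quad T=n/\Delta,\quad D=P_n-P_{n-1}.$$
Here $R$ is independent of $x$, while $D\succeq0$ and $\operatorname{tr}D=1$.

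The vector $Rx/\Delta$ lies in the row span of $X$, is orthogonal to the first $n-1$ rows, and has inner product $1$ with $x$. It is therefore the last column of $X^\dagger$. By exchangeability, $V_n=\mathbb ET$. When this is finite and $\mathbb E[y(x)^2]<\infty$, we also have
$$P_n=\mathbb E[T\,Rxx^\top],\qquad \mathbb E[X^\dagger \mathbf y]=\mathbb E[T\,Rx\,y(x)].\tag{3}$$

For any $d\times d$ matrix $M$ and symmetric $P$, let
$$F(M,P)=2\operatorname{tr}(MP)-\operatorname{tr}\big(M^\top(I-P)M\Sigma\big).$$
For $0\preceq P\prec I$, put $M_P=(I-P)^{-1}P\,\Sigma^{-1}$. Completing the square gives
$$\Phi(P)-F(M,P)=\big\|(I-P)^{1/2}(M-M_P)\Sigma^{1/2}\big\|_F^2.\tag{4}$$
Since $F$ is affine in $P$, the function $\Phi=\max_MF(M,\cdot)$ is convex.

**Definition 2.** The *defect* of $\mu$ with respect to $M$ is the random vector $e=R\,(TI-M)\,x$.

**Lemma 1.** If $V_n<\infty$, then for every $M$,
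$$nV_n=F(M,P_n)-\operatorname{tr}(DM\Sigma M^\top)+\mathbb E\|e\|^2.\tag{5}$$
In particular,
$$nV_n\ge F(M,P_n)-\|M\Sigma M^\top\|.\tag{6}$$

Theorem 1 follows by dropping the defect and optimizing over $M$, as in the usual proof of the Cramér–Rao bound (Appendix A).

The identity also shows what an extremal design should look like. The defect vanishes if the row $x$ is an eigenvector of $M$ with eigenvalue $T$. For ridge shrinkage, $M_P=I/\lambda_n$, so every vector is an eigenvector and it suffices that $T$ concentrates. For any other shrinkage, we will place the rows near the eigenspaces of $M_P$.

## 4 Mixture designs

Let $(\Sigma,n)$ be $c$-regular, and let $P$ satisfy $\operatorname{tr}P=n$ and $\eta I\preceq P\preceq(1-\eta)I$. Put
$$A=(I-P)^{-1}P,\qquad \tilde A=\Sigma^{-1/2}A\Sigma^{-1/2},$$
so that $M_P=\Sigma^{1/2}\tilde A\Sigma^{-1/2}$. The spectrum of $\tilde A$ lies in $[c\eta,1/(c\eta)]$.

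**Definition 3.** For $h\in(0,1)$, partition this interval into $K=\lceil1/(c\eta h)\rceil$ cells of length at most $h$. Let $m_j$ be the left endpoint of cell $j$, and let $\Pi_j$ be the corresponding spectral projection of $\tilde A$, possibly zero. Set
$$S_j=\Sigma^{1/2}\Big((1-h)\Pi_j+\frac hKI\Big)\Sigma^{1/2},\qquad A_1=\sum_jm_jS_j,$$
$$n'=\operatorname{tr}\big(A_1(I+A_1)^{-1}\big),\qquad p_j=\frac{m_j\operatorname{tr}(S_j(I+A_1)^{-1})}{n'}.$$
The *mixture design* is $\sum_jp_j\,\mathcal N(0,\Sigma_j)$, where $\Sigma_j=S_j/p_j$.

We have $\sum_jp_j=1$ and $\sum_jS_j=\Sigma$, and each component has a density. Hence the mixture belongs to $\mathcal D(\Sigma)$.

**Lemma 2.** There is $C=C(c,\eta)$ such that, for all small enough $h$ and all $d\ge d_0(c,\eta,h)$, the mixture design has $V_n<\infty$ and, with $M=M_P$,
$$\|P_n-P\|+\|P_{n-1}-P\|+\|\mathbb E[ee^\top]\|\le Ch.$$

Lemma 2 and Theorem 2 are proved in Appendix B, and Theorem 3 in Appendix C.

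## 5 Why the rate is $d^{-2/3}$

In this section $(\Sigma,n)$ is $c$-regular, $d$ is large, and $\lesssim$ hides constants that depend only on $c$. Fix any $\mu\in\mathcal D(\Sigma)$ with $V_n<\infty$. Take $M=M_{P_*}$, which is a symmetric function of $\Sigma$ with bounded norm, and let $\mathcal E=1+\mathbb E\|e\|^2$. Appendix C shows that $F(M,P)=n\mathcal L(n)$ whenever $\operatorname{tr}P=n$. So (5) becomes
$$n\big(V_n-\mathcal L(n)\big)=\mathcal E+O(1).\tag{7}$$

We first show that a small defect forces the rows to be approximate eigenvectors of $M$. The obstacle is that $R$ could collapse the plane spanned by $x$ and $Mx$. For a plane $Y$, let $\theta_Y(R)$ be the minimum of $\|Ru\|^2$ over unit vectors $u\in Y$.

**Lemma 3 (Planes survive).** For every $\gamma\in(0,1/2)$ there are $\gamma'>0$ and $n_0$ with the following property. If $n\ge n_0$ and a fixed plane $Y$ satisfies $u^\top\bar Ru\ge2\gamma$ for all unit $u\in Y$, then $\mathbb E\,\theta_Y(R_k)\ge\gamma'$ for $k=\lfloor n-2n^{2/3}\rfloor$.

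Let $m_x=x^\top Mx/\|x\|^2$ and $r_x=Mx-m_xx$.

**Lemma 4 (Localization).** We have $\mathbb E\|r_x\|^2\lesssim\mathcal E$ and $\mathbb E\big[(n-m_x\Delta)^2/\Delta\big]\lesssim\mathcal E$.

Thus a nearly optimal design has two properties. Each row lies near a narrow spectral window of $\Sigma$, and its distance from the span of the other rows is almost deterministic. These properties conflict, because a narrow window receives few rows and their number fluctuates.

**Lemma 5 (Fluctuation).** If $\Sigma$ is $c$-spread, then $\mathcal E\gtrsim n^{1/3}$.

**Proof sketch of Theorem 4.** The lower bound is Lemma 5 combined with (7). For the upper bound, we split the spectrum into $K$ windows and draw each row from one of them. The widths of the windows cost $O(K^{-2})$ and the random counts cost $O(K/d)$. As for histograms, the two costs balance at $K\asymp d^{1/3}$. Full proofs are in Appendices D and E.

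## 6 Conclusions

Among i.i.d. designs with a given covariance, ridge regularization is one of many possible implicit regularizers, and the surrogate variance is asymptotically its smallest possible cost. The cheapest regularizer follows a square root law. For a spread spectrum, its price can be approached at the rate $d^{-2/3}$ and no faster.

Our extremal designs depend on $n$, and in Theorem 3(c) also on $w^*$. The constructions assume a bounded condition number, although Theorems 1 and 3(a,b) do not. We have not determined the corresponding trade-off for the prediction error.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We have $\|TRx\|^2=nT$, so both $TRx$ and $RMx$ are square integrable. By (3) and the symmetry of $P_n$, we have $\mathbb E[T\,x^\top RMx]=\operatorname{tr}(MP_n)$. By independence, $\mathbb E\|RMx\|^2=\operatorname{tr}(M^\top\bar RM\Sigma)$. Therefore
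$$\mathbb E\|e\|^2=nV_n-2\operatorname{tr}(MP_n)+\operatorname{tr}(M^\top\bar RM\Sigma).\tag{8}$$
Substituting $\bar R=I-P_n+D$ gives (5). Then (6) follows from $D\succeq0$ and $\operatorname{tr}D=1$. ∎

**Proof of Theorem 1.** Assume $V_n<\infty$. Suppose $\bar Ru=0$ for a unit vector $u$. Then $u^\top P_nu=1$, and (8) with $M=a\,uu^\top$ gives $nV_n\ge2a$ for every $a$, which is impossible. So $\bar R=I-P_{n-1}$ is invertible. Now take $M=\bar R^{-1}P_n\Sigma^{-1}$ in (8) and use $\mathbb E\|e\|^2\ge0$. ∎

## B Proof of Theorem 2

**Proof of Lemma 2.** Matrix errors are in operator norm. Constants in $O(h)$ depend only on $c$ and $\eta$. All other constants, and the terms $o(1)$ as $d\to\infty$, may also depend on $h$, but they are uniform in $\Sigma$, $P$ and $n$.

By construction $A_1=A+O(h)$. Since $A(I+A)^{-1}=P$, this gives $n'=n(1+O(h))$. The weights $p_j$ are bounded below, so the eigenvalues of every $\Sigma_j$ lie between two positive constants. Let $J$ be the component from which $x$ is drawn, and set
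$$\delta_j=\operatorname{tr}(\Sigma_j\bar R),\qquad \hat m_j=n/\delta_j,\qquad \hat A=\sum_j\hat m_jS_j.$$
Since $\operatorname{tr}\bar R=d-n+1$, each $\delta_j$ has order $d$.

*Step 1: an approximate fixed point.* Given $R$ and $J=j$, the Gaussian quadratic form $\Delta$ has mean $\operatorname{tr}(\Sigma_jR)$ and variance $O(d)$. By (2), deleting one row changes $\operatorname{tr}(\Sigma_jR)$ by at most $\|\Sigma_j\|$. The Efron–Stein inequality shows that this trace also has variance $O(d)$. Hence $\mathbb E(\Delta-\delta_J)^2=O(d)$.

Moreover, $\Delta$ stochastically dominates a constant multiple of $\chi^2_{d-n+1}$. So every fixed moment of $T$ is bounded for large $d$, and in particular $V_n<\infty$. Let
$$\zeta=T-\hat m_J=T(\delta_J-\Delta)/\delta_J.$$
Cauchy–Schwarz gives $\mathbb E|\zeta|=O(d^{-1/2})$, and then $\mathbb E\zeta^4\le(\mathbb E|\zeta|\cdot\mathbb E|\zeta|^7)^{1/2}=o(1)$.

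For a unit vector $u$, the variable $u^\top Rx$ is conditionally Gaussian with bounded variance. Thus, uniformly in $u$,
$$\mathbb E\big[\zeta^2(u^\top Rx)^2\big]=o(1),\qquad u^\top Du=\tfrac1n\mathbb E\big[T(u^\top Rx)^2\big]=o(1).\tag{9}$$
By (3) and (9), $P_n=\mathbb E[\hat m_JRxx^\top]+o(1)=\bar R\hat A+o(1)$. Since $P_n=I-\bar R+D$, we obtain
$$\bar R=(I+\hat A)^{-1}+o(1),\qquad \hat m_j\operatorname{tr}\big(\Sigma_j(I+\hat A)^{-1}\big)=n(1+o(1)).\tag{10}$$

*Step 2: stability.* Definition 3 gives $m_j\operatorname{tr}(\Sigma_j(I+A_1)^{-1})=n'$ for every $j$. Let $\rho=\max_j\hat m_j/m_j$, attained at $j$, so that $\hat A\preceq\rho A_1$. If $\rho\ge1$, then (10) yields
$$n(1+o(1))\ \ge\ m_j\operatorname{tr}\big(\Sigma_j(\rho^{-1}I+A_1)^{-1}\big)\ \ge\ n'\,\frac{1+\|A_1\|}{\rho^{-1}+\|A_1\|}.$$
Since $\|A_1\|$ is bounded in terms of $c$ and $\eta$, this gives $\rho\le1+O(h)+o(1)$.

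If instead $\rho$ is the minimum ratio and $\rho\le1$, both inequalities reverse and give $\rho\ge1-O(h)-o(1)$. So for large $d$ we have $\hat m_j=m_j+O(h)$ and $\hat A=A+O(h)$. By (9) and (10), both $P_{n-1}$ and $P_n$ equal $P+O(h)$.

*Step 3: the defect.* Write
$$e=\zeta Rx+(\hat m_J-m_J)Rx+R(m_JI-M)x.$$
The second moment matrices of the first two terms are $o(1)$ and $O(h^2)$. For the third, $R$ is an independent contraction, and the second moment matrix of $(m_JI-M)x$ is
$$\Sigma^{1/2}\sum_j(m_jI-\tilde A)\Big((1-h)\Pi_j+\frac hKI\Big)(m_jI-\tilde A)\,\Sigma^{1/2}=O(h).$$
Hence $\|\mathbb E[ee^\top]\|=O(h)$ for large $d$. ∎

**Proof of Theorem 2.** (a) For a small $a>0$, let $P'=(1-a)P+aqI$, with $q$ chosen so that $\operatorname{tr}P'=n$. For large $d$ we have $q\in[c/2,1-c/2]$. Then $\|P'-P\|\le a$, and by convexity
$$\Phi(P')\le\Phi(P)+a\Phi(qI)\le\Phi(P)+2an/c^3.$$
Also $\|\Sigma^{-1}v_{\mu,y}\|\le c^{-1/2}$ whenever $\mathbb E[y(x)^2]\le1$. It therefore suffices to treat matrices $P$ with trace $n$ and $\eta I\preceq P\preceq(1-\eta)I$, where $\eta=ac/2$.

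For such a $P$, take the mixture design and $M=M_P$. By (5) and Lemma 2,
$$nV_n\le F(M,P_n)+\mathbb E\|e\|^2=\Phi(P)+O(hd).$$
By (3),
$$\mathbb E[X^\dagger \mathbf y]=\bar RMv_{\mu,y}+\mathbb E[e\,y(x)].$$
Here $\bar RM=P\Sigma^{-1}+O(h)$, and the last term has norm at most $\|\mathbb E[ee^\top]\|^{1/2}=O(\sqrt h)$. Choosing $h$ small proves (a).

(b) We may assume $V_n<\infty$, since otherwise the inequality is trivial for the $P$ below. Let $P=(1-a)P_n+a\frac ndI$ and $M=M_P$. Then $I-P\succeq acI$, so $\|M\Sigma M^\top\|\le a^{-2}c^{-3}$. By (4) and (6),
$$\Phi(P)=(1-a)F(M,P_n)+aF\big(M,\tfrac ndI\big)\le nV_n+a^{-2}c^{-3}+an/c^2.$$
Taking $a=d^{-1/3}$ completes the proof. ∎

## C Proof of Theorem 3

For $\tau>0$, let $U=(I+\tau\Sigma)^{1/2}$ and
$$M_\tau=\tau(I+U)^{-1}=(U-I)\Sigma^{-1}.$$
Then $2M_\tau+M_\tau^2\Sigma=\tau I$, so
$$F(M_\tau,P)=\tau\operatorname{tr}P-\operatorname{tr}(M_\tau^2\Sigma),\qquad\|M_\tau\Sigma M_\tau\|\le\tau.\tag{11}$$
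In particular, $F(M_\tau,P)$ depends on $P$ only through its trace. Also $M_{\tau_n}=M_{P_*}$. By (4), for every $\tau>0$ and every $0\preceq P\prec I$ of trace $n$,
$$F(M_\tau,P)\ \le\ n\mathcal L(n)=F(M_{\tau_n},P)\ \le\ \Phi(P).\tag{12}$$

**(a)** Apply (6) and (11) with $\tau=\tau_{n-1}$:
$$nV_n\ge\tau(n-1)-\operatorname{tr}(M_\tau^2\Sigma)=(n-1)\mathcal L(n-1).$$

**(b)** Write $\lambda=\lambda_n$ and $P=\Sigma(\Sigma+\lambda I)^{-1}$, so that $M_P=I/\lambda$ and $\Phi(P)=n/\lambda$. The upper bound follows from (12). By (4), equality requires $M_{\tau_n}=I/\lambda$, which forces $\kappa=1$.

For the lower bound, let $s_i$ be the eigenvalues of $\Sigma$ and $a_i=s_i/(s_i+\lambda)$. The eigenvalues of $M_\tau$ are $f_i=f(s_i)$, where
$$f(s)=\frac{\tau}{1+\sqrt{1+\tau s}}.$$
They satisfy $f_{\max}/f_{\min}\le\sqrt\kappa$. By continuity we can choose $\tau$ with $\lambda(f_{\max}+f_{\min})=2$, and then
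$$|1-\lambda f_i|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Using (12), $s_i(1-a_i)=\lambda a_i$ and $\sum_ia_i=n$, we get
$$n\mathcal L(n)\ge F(M_\tau,P)=\frac1\lambda\sum_ia_i\big(1-(1-\lambda f_i)^2\big)\ge\frac n\lambda\cdot\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

For sharpness, note that $\lambda_n\mathcal L(n)$ depends only on $n/d$ and the spectral distribution of $\Sigma$. Fix the latter and let $n/d\to1$. Then $\tau_n\to\infty$ and
$$d-n\sim\tau_n^{-1/2}\operatorname{tr}\Sigma^{-1/2},\qquad n\mathcal L(n)\sim\tau_n^{1/2}\operatorname{tr}\Sigma^{-1/2},\qquad d-n\sim\lambda_n\operatorname{tr}\Sigma^{-1}.$$
Therefore
$$\lambda_n\mathcal L(n)\to\frac{(\operatorname{tr}\Sigma^{-1/2})^2}{d\operatorname{tr}\Sigma^{-1}}.$$
Let a fraction of the eigenvalues approaching $1/(1+\sqrt\kappa)$ equal $1$, and let the rest equal $\kappa$. This is the extremal case of the Kantorovich inequality, and the limit approaches $4\sqrt\kappa/(1+\sqrt\kappa)^2$.

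**(c)** For a $c$-regular pair, the equation defining $\tau_n$ gives
$$2c^2\le\tau_n\le c^{-3}.\tag{13}$$
By (6) and (11), $V_n\ge\mathcal L(n)-\tau_n/n$. Together with (1), this proves the lower bound.

For the upper bound, let $u$ be a unit vector parallel to $w^*$. For a small $a>0$, put
$$P=(I-uu^\top)P_*(I-uu^\top)+(1-a)uu^\top.$$
Then $|\operatorname{tr}P-n|\le1$ and $w^{*\top}(I-P)w^*\le a$. Both $P-P_*$ and $(I-P)^{-1}-(I-P_*)^{-1}$ have rank at most two and norm $O(1/a)$. Since $P^2(I-P)^{-1}=(I-P)^{-1}-I-P$, it follows that $\Phi(P)=\Phi(P_*)+O(1/a)$. Apply Theorem 2(a), let $d\to\infty$, and then let $a,\epsilon\to0$. ∎

## D Proof of the lower bound in Theorem 4

We use the notation of Section 5, with $U$ and $f$ taken at $\tau=\tau_n$. By (13), both $f$ and $|f'|$ lie between positive constants on $[c,1/c]$.

We need the Harris–FKG inequality for Poisson processes (Last and Penrose, 2017, Theorem 20.4). Call an event *decreasing* if it is preserved when points are deleted. The inequality implies that the probability of a finite intersection of decreasing events is at least the product of their probabilities.

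**Proof of Lemma 3.** Let $N\sim\mathrm{Poisson}(n-n^{2/3})$ be independent of the rows. Then $\{x_1,\dots,x_N\}$ is a Poisson process, and $\Pr\{k\le N\le n-1\}\to1$ by Chebyshev's inequality.

For a unit vector $u\in Y$, the variable $\|R_{n-1}u\|^2$ lies in $[0,1]$ and has mean at least $2\gamma$. So it is at least $\gamma$ with probability at least $\gamma$. For large $n$, the decreasing event $\{\|R_Nu\|^2\ge\gamma\}$ therefore has probability at least $\gamma/2$.

Take a $\sqrt\gamma/2$-net of the unit circle of $Y$, with $J=J(\gamma)$ points. By Harris–FKG, these events hold at all points of the net with probability at least $(\gamma/2)^J$. In that case $\theta_Y(R_N)\ge\gamma/4$. Since $R_k\succeq R_N$ when $N\ge k$,
$$\mathbb E\,\theta_Y(R_k)\ge\frac\gamma4\Big((\gamma/2)^J-\Pr\{N<k\}\Big),$$
which is bounded below for large $n$. ∎

**Proof of Lemma 4.** Let $\ell=\mathbb E\|r_x\|^2$, which is finite because $\|r_x\|\le\|M\|\|x\|$. Since $(T-m_x)Rx=e+Rr_x$,
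$$\mathbb E\big[(n-m_x\Delta)^2/\Delta\big]=\mathbb E\big[(T-m_x)^2\Delta\big]\le2\mathcal E+2\ell.\tag{14}$$
So it suffices to prove $\ell\lesssim\mathcal E$.

*Step 1: $\bar R$ has few small eigenvalues.* By (3) and $I+M\Sigma=U$,
$$\mathbb E[ex^\top]=P_n-\bar RM\Sigma=I+D-\bar RU.$$
Cauchy–Schwarz, applied to each row, gives $\|\mathbb E[ex^\top]\|_F^2\le\|\Sigma\|\,\mathbb E\|e\|^2$. As $\|D\|_F\le1$, we get $\|\bar R-U^{-1}\|_F^2\lesssim\mathcal E$.

Choose $\gamma=\gamma(c)>0$ with $U^{-1}\succeq8\gamma I$. Let $B$ be the spectral projection of $\bar R$ onto the eigenvalues below $4\gamma$. Each such eigenvalue contributes at least $16\gamma^2$ to $\|\bar R-U^{-1}\|_F^2$. Hence
$$\operatorname{tr}B\lesssim\mathcal E,\qquad \bar R\succeq4\gamma(I-B).$$
Let $\Pi_Y$ be the projection onto a plane $Y$. If $\operatorname{tr}(\Pi_YB)\le1/2$, then Lemma 3 applies to $Y$. So every fixed plane satisfies
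$$\mathbb E\,\theta_Y(R_k)+\operatorname{tr}(\Pi_YB)\gtrsim1.\tag{15}$$

*Step 2: the last rows change little.* Let $\beta=\Pr\{\Delta<n/(2\|M\|)\}$. On this event $T>2\|M\|\ge2m_x$, so $(T-m_x)^2\Delta\ge nT/4\gtrsim n$. By (14), $\beta\lesssim(\mathcal E+\ell)/n$.

For $k<i\le n-1$, split the expectation of $R_{i-1}-R_i$ in (2) according to whether $\|R_{i-1}x_i\|^2\ge n/(2\|M\|)$. The part where this holds has norm at most $2\|M\|\|\Sigma\|/n$. The other part has trace at most $\beta$, because $\|R_{i-1}x_i\|$ has the same law as $\|R_{i-1}x\|\ge\|Rx\|$.

Summing over at most $2n^{2/3}$ indices gives $\mathbb E[R_k-R]=H_1+H_2$, where $H_1,H_2\succeq0$ and
$$\|H_1\|\lesssim n^{-1/3},\qquad\operatorname{tr}H_2\lesssim n^{-1/3}(\mathcal E+\ell).$$
Since $\theta_Y(R_k)\le\theta_Y(R)+\operatorname{tr}(\Pi_Y(R_k-R))$, inequality (15) implies, for large $n$,
$$\mathbb E\,\theta_Y(R)+\operatorname{tr}\big(\Pi_Y(B+H_2)\big)\gtrsim1.\tag{16}$$

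*Step 3: averaging over planes.* When $r_x\ne0$, let $Y=\operatorname{span}(x,Mx)$. This plane is independent of $R$ and has the orthogonal basis $x,r_x$. The vector $(TI-M)x=(T-m_x)x-r_x$ lies in $Y$ and has norm at least $\|r_x\|$. Therefore
$$\|r_x\|^2\,\theta_Y(R)\le\|e\|^2.$$
Also,
$$\mathbb E\big[\|r_x\|^2\Pi_Y\big]=\mathbb E\Big[\frac{\|r_x\|^2}{\|x\|^2}xx^\top+r_xr_x^\top\Big]\preceq3\|M\|^2\Sigma+2M\Sigma M,$$
and the right side has bounded norm. Multiply (16) by $\|r_x\|^2$ and average over $x$:
$$\ell\lesssim\mathcal E+\operatorname{tr}(B+H_2)\lesssim\mathcal E+n^{-1/3}\ell.$$
For large $n$, this gives $\ell\lesssim\mathcal E$. ∎

**Proof of Lemma 5.** We may assume $\mathcal E\le n^{1/3}$. Let $R'=R_{n-2}$ and $D'=\mathbb E[R'-R]$, which has trace one. By Lemma 4 and Markov's inequality, there are a constant $C_0$ and a set $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ on which
$$\|x\|^2\le C_0n,\qquad x^\top D'x\le C_0,\qquad\|r_x\|^2\le C_0\mathcal E,\qquad\mathbb E\Big[\frac{(n-m_x\Delta)^2}{\Delta}\,\Big|\,x\Big]\le C_0\mathcal E.$$
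For $x\in\mathcal G$ we have $\Delta\le C_0n$, so $\mathbb E[(\Delta-n/m_x)^2\mid x]\lesssim n\mathcal E$. Consequently, for a constant $c_0>0$,
$$\operatorname{Var}(\Delta\mid x)\lesssim n\mathcal E,\qquad\mathbb E[\Delta\mid x]\ge c_0n.\tag{17}$$

Define the influence of a row $x'$ on $x$ by
$$g(x,x')=\mathbb E_{R'}\frac{(x^\top R'x')^2}{\|R'x'\|^2}.$$
We bound its second moment from both sides, for independent $x,x'\sim\mu$.

*Upper bound.* By (2),
$$\mathbb E[\Delta\mid x,\ x_{n-1}=x']=\mathbb E_{R'}\|R'x\|^2-g(x,x').$$
Given $x$, the variable $\Delta$ is a symmetric function of $n-1$ independent rows. Its centered conditional expectations given single rows are projections onto mutually orthogonal subspaces of $L^2$. Therefore
$$\operatorname{Var}(\Delta\mid x)\ge(n-1)\operatorname{Var}_{x'}g(x,x').$$
On $\mathcal G$ we also have $\mathbb E_{x'}g(x,x')=x^\top D'x\le C_0$. With (17) and $\mathcal E\ge1$, this gives
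$$\mathbb E\big[g(x,x')^2\,\mathbf 1_{x\in\mathcal G}\big]\lesssim\mathcal E.\tag{18}$$

*Lower bound.* Let $\omega=n^{-1/3}$. Partition the range of $m_x$ into $O(1/\omega)$ intervals $I_j$ of length at most $\omega$. Let $\mathcal G_j=\{x\in\mathcal G:m_x\in I_j\}$, discarding those of measure zero.

Let $W_j$ be the span of the eigenvectors of $M$ whose eigenvalues are within $L\omega$ of $I_j$, where $L^2=2C_0/c_0$. Since $\Sigma$ is spread and $|f'|\gtrsim1$, we have $\dim W_j\lesssim\omega n$. For $x\in\mathcal G_j$,
$$\operatorname{dist}(x,W_j)^2\le\frac{\|r_x\|^2}{L^2\omega^2}\le\frac{c_0n}2.$$

Let $Q_j$ be the projection onto $R'W_j$, and let $\Gamma_j=\mathbb E[xx^\top\mid x\in\mathcal G_j]$. Since $R'$ is a contraction and $R'\succeq R$,
$$\|Q_jR'x\|^2\ge\|R'x\|^2-\operatorname{dist}(x,W_j)^2\ge\Delta-c_0n/2.$$
By (17), $\mathbb E\operatorname{tr}(Q_jR'\Gamma_jR')\ge c_0n/2$. As $Q_j$ has rank $O(\omega n)$, Cauchy–Schwarz gives
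$$\mathbb E\|R'\Gamma_jR'\|_F^2\gtrsim n/\omega.$$
Using $\|R'x'\|^2\le C_0n$ on $\mathcal G$, we obtain
$$\mathbb E\big[g(x,x')\mid x,x'\in\mathcal G_j\big]\ge\frac{\mathbb E\|R'\Gamma_jR'\|_F^2}{C_0n}\gtrsim\frac1\omega.$$
The $O(1/\omega)$ sets $\mathcal G_j$ have total measure at least $1/2$, so $\sum_j\mu(\mathcal G_j)^2\gtrsim\omega$. By Jensen's inequality,
$$\mathbb E\big[g(x,x')^2\,\mathbf 1_{x\in\mathcal G}\big]\gtrsim\frac1{\omega^2}\sum_j\mu(\mathcal G_j)^2\gtrsim\frac1\omega=n^{1/3}.$$
Comparing with (18) proves the lemma. ∎

By (7) and Lemma 5, every $\mu\in\mathcal D(\Sigma)$ has $V_n-\mathcal L(n)\gtrsim d^{-2/3}$ for large $d$.

## E Proof of the upper bound in Theorem 4

Work in an eigenbasis of $\Sigma$. The eigenvalues $q_i=1-(1+\tau_ns_i)^{-1/2}$ of $P_*$ are bounded away from $0$ and $1$, and they are Lipschitz in $s_i$.

*Step 1: blocks.* Sort the $s_i$ and cut them into consecutive runs of length between $b$ and $2b$, where $b=\lceil d^{1/3}\rceil$. The ranges of the runs sum to at most $1/c$. So replacing each $s_i$ by the minimum of its run has total squared error $O(b)$.

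Now merge the runs whose minima lie in the same cell of a grid of width $d^{-1/3}$. This produces $K=O(d^{1/3})$ blocks of sizes $d_j\ge b$. Let $\bar q_j$ be the average of the $q_i$ in block $j$. Then
$$\sum_j\sum_{i\in\text{block }j}(q_i-\bar q_j)^2=O\big(b+d\cdot d^{-2/3}\big)=O(d^{1/3}).$$

Let $\bar P$ be the diagonal matrix of these averages, which has trace $n$. At $P_*$, every partial derivative of $\sum_iq_i^2/(s_i(1-q_i))$ equals $\tau_n$. So the linear term in the Taylor expansion from $P_*$ to $\bar P$ vanishes, and
$$\Phi(\bar P)=n\mathcal L(n)+O(d^{1/3}).\tag{19}$$

*Step 2: a block design.* Let $\Sigma_{(j)}$ be block $j$ of $\Sigma$, and let $p_j=\bar q_jd_j/n$. Draw each row of $X_0$ by choosing block $j$ with probability $p_j$ and sampling $\mathcal N(0,\Sigma_{(j)}/p_j)$ on that block, with zeros elsewhere. The rows have covariance $\Sigma$.

Let $N_j$ be the number of rows in block $j$, so that $\mathbb EN_j=\bar q_jd_j$. Let $\mathcal A_0$ be the event that $N_j\le(1+\bar q_j)d_j/2$ for all $j$.

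Block $j$ of $X_0$ is $p_j^{-1/2}Z_j\Sigma_{(j)}^{1/2}$, where $Z_j$ is a standard Gaussian $N_j\times d_j$ matrix. On $\mathcal A_0$ it has the right inverse $p_j^{1/2}\Sigma_{(j)}^{-1/2}Z_j^\dagger$. The pseudoinverse has the smallest Frobenius norm among all right inverses. By rotation invariance and the mean of the inverse Wishart distribution, on $\mathcal A_0$,
$$\mathbb E\big[\|X_0^\dagger\|_F^2\mid N_1,\dots,N_K\big]\le\sum_j\frac{\bar q_j\operatorname{tr}\Sigma_{(j)}^{-1}}{n}\,\phi_j(N_j),\qquad\phi_j(N)=\frac N{d_j-N-1}.$$

On the range allowed by $\mathcal A_0$, $\phi_j(N)$ is at most its tangent line at $\mathbb EN_j$ plus $C(N-\mathbb EN_j)^2/d_j^2$. This upper bound is nonnegative beyond that range. Since $\operatorname{Var}N_j\le d_j$,
$$\mathbb E\big[\phi_j(N_j)\mathbf 1_{\mathcal A_0}\big]\le\frac{\bar q_j}{1-\bar q_j}+O(1/d_j).$$
Together with (19), this gives
$$\mathbb E\big[\|X_0^\dagger\|_F^2\,\mathbf 1_{\mathcal A_0}\big]\le\frac{\Phi(\bar P)+O(K)}n=\mathcal L(n)+O(d^{-2/3}).\tag{20}$$

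*Step 3: general position.* Let $X=\sqrt{1-\varepsilon}\,X_0+\sqrt\varepsilon\,G$, where $\varepsilon=d^{-10}$ and $G$ is independent of $X_0$ with i.i.d. $\mathcal N(0,\Sigma)$ rows. The rows of $X$ are i.i.d., and their law belongs to $\mathcal D(\Sigma)$.

Let $\mathcal A$ be the event that $\mathcal A_0$ holds, $\|X_0^\dagger\|\le d$ and $\|G\|\le d$. The singular values of a standard Gaussian $N\times p$ matrix with $N\le p$ lie within $\sqrt N+u$ of $\sqrt p$ with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). With Chernoff's bound for the $N_j$, this gives $\Pr(\mathcal A^c)\le\exp(-\Omega(d^{1/3}))$.

On $\mathcal A$ we have $XX_0^\dagger=I+O(d^{-3})$ in operator norm. The matrix $X_0^\dagger(XX_0^\dagger)^{-1}$ is a right inverse of $X$, so
$$\|X^\dagger\|_F\le\big(1+O(d^{-3})\big)\|X_0^\dagger\|_F.$$

It remains to control $\mathcal A^c$. Given its block, each row of $X$ is a centered Gaussian with covariance at least $c\varepsilon I$. So $\Delta$ stochastically dominates $c\varepsilon\chi^2_{d-n+1}$, and $\mathbb E\|X^\dagger\|_F^4\le n^2\,\mathbb E\Delta^{-2}$ is bounded by a polynomial in $d$. By Cauchy–Schwarz, $\mathcal A^c$ contributes $o(1/d)$ to $V_n=\mathbb E\|X^\dagger\|_F^2$. With (20), we conclude that $V_n\le\mathcal L(n)+O(d^{-2/3})$. ∎
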